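# Beyond One Hidden Layer: Guaranteed Training of Deep Overcomplete Networks using Score Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzamin, Sedghi and Anandkumar used the score functions of the input density to train networks with one hidden layer, and asked for guarantees at larger depth. We give an algorithm that recovers every weight and bias of a sigmoid or tanh network of any fixed depth from i.i.d. examples with a noisy scalar label. The layers may have arbitrary polynomial widths, so they may expand far beyond the input dimension or form bottlenecks. The input need not be Gaussian or have independent coordinates. The algorithm runs in polynomial time, and its risk from $n$ examples in dimension $d$ is $\mathrm{poly}(d)/n$. The guarantee holds under deterministic non-degeneracy conditions, and we prove that networks with standard Gaussian weights satisfy them.

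## 1 Introduction

Fitting a neural network is hard in the worst case, so a training guarantee has to use something about the network or the input. Janzamin, Sedghi and Anandkumar (2015) proposed to use a generative model of the input. Correlating the label with the score functions of the input density gives the expected derivatives of the target. With one hidden layer, these are sums of rank-one tensors, one for each neuron, and their algorithm NN-LIFT decomposes them. The method allows general densities, and higher-order tensors extend it to polynomially many neurons.

They suggested treating deeper networks one layer at a time, and left the analysis open. There are three obstacles.

- The derivative tensors of a deep network mix all the layers. They are no longer close to a sum of one rank-one term per neuron.
- A hidden layer that is wider than the input has no density, and hence no score function with which to continue.
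- A weight error that is small for each neuron can be large once it is summed over a wide layer.

In this paper we overcome all three, keeping both general densities and arbitrary polynomial widths.

### 1.1 Summary of Results

**Theorem 1 (Informal result for random networks).** *Fix a depth $L$ and an exponent $B$. Consider a sigmoid or tanh network on $\mathbb R^d$ with $L$ hidden layers of any widths between $d^{1/B}$ and $d^B$, and with Gaussian parameters at the usual scale. Suppose the input density satisfies a Poincaré inequality and has known score functions with polynomially bounded moments. There is a constant $C$ such that, for every $\epsilon\in(0,1)$, an algorithm using $d^C/\epsilon^2$ noisy i.i.d. examples and $\mathrm{poly}(d,1/\epsilon)$ time recovers all parameters to accuracy $\epsilon$, up to the symmetries of the network. It succeeds with probability $1-o(1)$.*

The formal results are Theorems 2 and 3. The output is a network with the same architecture as the target, and the learner need not know the widths. The inputs covered include every isotropic log-concave distribution after an inverse-polynomial amount of Gaussian smoothing. Corollary 4 adds multimodal inputs, such as Gaussian mixtures.

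**Why two passes are used.** The moment tensors reveal one direction in input space for every hidden neuron, at every depth, but only to accuracy $d^{-c}$ for a small $c$. This is too coarse to assemble a wide network. It is enough, however, to build features from the first layer upward in which the target is linear to any inverse-polynomial accuracy. The resulting surrogate gives pointwise access to the target. We use it to peel off the layers from the last one downward.

### 1.2 Related works

**One hidden layer.** NN-LIFT builds on the score-function identities of Janzamin, Sedghi and Anandkumar (2014). Later work treats estimated scores (Gao et al., 2019), ReLU units with biases (Awasthi, Tang and Vijayaraghavan, 2021), and positive combinations of ReLUs (Diakonikolas et al., 2026).

**Random deep networks.** The closest learning result is due to Daniely, Srebro and Vardi (2023a). They learn random networks of fixed depth and size $\bar d$ in time $\bar d^{\,\mathrm{poly}(1/\epsilon)}$, or $\bar d^{\,\mathrm{polylog}(1/\epsilon)}$ for some smooth activations. They allow any unknown input distribution on the sphere, and do not recover the network. We assume more about the input, and obtain polynomial time together with the weights.

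**Identifying deep networks.** Fefferman (1994) proved that a generic tanh network is determined by its function. The closest algorithmic work is that of Fiedler et al. (2021). They use chosen inputs to recover the *entangled weights* of pyramidal networks, which are the gradients of the pre-activations, and they complete the identification heuristically. Our directions are averages of entangled weights.

Chen, Klivans and Meka (2021) learn deep ReLU networks on Gaussian inputs in time exponential in the number of neurons. Wang, Nichani and Lee (2023) and Dandi et al. (2025) learn hierarchical targets on Gaussian inputs whose nonlinear features shrink in number with depth.

**Hardness.** Well-conditioned weight matrices alone do not make deep ReLU networks learnable (Daniely, Srebro and Vardi, 2023b). Random networks are hard when the input distribution may depend on the weights (Daniely and Vardi, 2020). In Theorem 1 the density is fixed before the weights are drawn.

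**Borrowed tools.** Minimum-norm pseudo-distributions come from list-decodable regression (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020). Our rounding adapts Ma, Shi and Steurer (2016), with spectral truncation as in Schramm and Steurer (2017). Flat functions are modeled on the hypothesis of Chatterjee's (2009) second-order Poincaré inequality. Lemma 12 is related to the approximate Stein lemma of Wang, Nichani and Lee. Lemma 17 is a version, for derivatives, of the kernel recursion of Daniely, Frostig and Singer (2016).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

For tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm. We abbreviate $w^{\otimes a}$ to $w^a$, and $T(M,\cdot)$ contracts the first modes of $T$ with $M$. The derivative along $w$ is $\partial_w$.

We consider a sequence of problems with $d\to\infty$. Constants do not depend on $d$, and "w.h.p." means with probability $1-o(1)$. Unless stated otherwise, expectations and $L^q$ norms are over the input $x$.

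We write $X\lesssim\epsilon$, or $X=\tilde O(\epsilon)$, if $\|X\|_{L^q}\le d^{o(1)}\epsilon$ for every fixed $q$. Such bounds are uniform over the neurons, unit vectors and unit tensors in the statement. For a number, $X\gtrsim1$ means $X\ge d^{-o(1)}$. A function is *polynomially bounded* if $\|\nabla^jF(x)\|\le(d+\|x\|)^{C_j}$ for all $j\ge0$.

**Definition 1.** Fix $\delta=d^{-c_0}$ with $0<c_0\le1$.

- A smooth function $F$ is *$\epsilon$-small* if $\|\nabla^jF\|\lesssim\epsilon$ for every $j\ge0$. We write $F\equiv_\epsilon F'$ if $F-F'$ is $\epsilon$-small.
- It is *flat* if it is $1$-small and, for all $0<i<j$, the $d^i\times d^{j-i}$ matricization of $\nabla^jF$ has operator norm $\lesssim\delta$.

### 2.2 Problem formulation

Let $\sigma$ be the logistic sigmoid or tanh. With $h_0=x\in\mathbb R^d$, $k_0=d$ and $k_{L+1}=1$, the network is
$$z_\ell=W_\ell^\top h_{\ell-1}+b_\ell\in\mathbb R^{k_\ell},\qquad h_\ell=\sigma(z_\ell),\qquad f=z_{L+1}.$$
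Its parameter vector is $\theta$. Greek indices denote single hidden neurons, with pre-activation $z_\nu(x)$ and output $h_\nu(x)$. A *top neuron* is one in layer $L$, and $\lambda_\nu$ is its output weight.

Each $z_\nu$ is itself the output of a shallower *sub-network*. Since $\sigma(t)+\sigma(-t)$ is constant, $\theta$ can only be recovered up to permutations within layers and sign flips of neurons.

The learner receives $n$ i.i.d. pairs $(x,y)$ with $\mathbb E[(y-f(x))^2\mid x]\le d^B$, where $B\geq 1$. Put $\epsilon_0=\|\mathbb E[y\mid x]-f\|_{L^2}$. The realizable setting is $\epsilon_0=0$.

**Input conditions.** The density $p$ is smooth and positive, $\mathbb E\|x\|^2\le Bd$, and
$$\operatorname{Var}F\le(\log d)^B\,\mathbb E\|\nabla F\|^2\quad\text{for all smooth }F.\tag{1}$$
The learner can evaluate the score functions $\mathcal S_m=(-1)^m\nabla^mp/p$, and $\mathbb E\|\mathcal S_m\|^4\le d^{B_m}$ for constants $B_m$.

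These conditions hold for any isotropic log-concave distribution convolved with $\mathcal N(0,d^{-C}I)$. Indeed, (1) follows from Klartag (2023), and the score of the convolution is a conditional expectation of the Gaussian score.

For a polynomially bounded tensor field $\phi$, integration by parts gives
$$\mathbb E\langle\phi,\nabla^mf\rangle=\mathbb E\big[f\cdot(-1)^m\operatorname{div}^m(\phi p)/p\big].\tag{2}$$
The factor multiplying $f$ involves only derivatives of $\phi$ and score functions. The left side can therefore be estimated from labels. In particular, so can
$$T_m:=\mathbb E\nabla^mf=\mathbb E[f\,\mathcal S_m].$$

## 3 Deep-LIFT Algorithm

The parameters $\delta,B,r_0$ and $I(r,j)$ come from the conditions in Section 4. Set
$$\eta=\delta^{1/2},\qquad\gamma=\delta^{1/8},\qquad\tau=\gamma^{1/2}.$$
Let $r_1$ be the least integer with $\gamma^{(r_1-r_0)/4}\le d^{-B}$. Let $J$ be a large even constant and $R=r_0+I(r_0,J)+2$. The remaining constants are chosen in Appendix B. Every round of estimation uses fresh samples.

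**Algorithm 1 (Deep-LIFT).**

1. Compute a list $\mathcal U$ of directions from the tensors $T_m$.
2. Grow a dictionary of functions in $L$ rounds, and fit a surrogate $\bar f$.
3. Select the directions of the top neurons. For each one, estimate $\lambda_\nu$ and obtain a function $\tilde z_\nu\approx z_\nu$.
4. If $L\ge2$, run Steps 1–4 with depth $L-1$ and labels $\tilde z_\nu(x)$, for one top neuron $\nu$. This returns layers $1,\dots,L-1$. For any $L$, regress each $\tilde z_\nu$ on the estimate of $(h_{L-1},1)$. Estimate the output bias by the mean residual.
5. Refine all the parameters by Gauss–Newton iterations.

### 3.1 Tensor method

For a tuple $\Psi=(\Psi_0,\dots,\Psi_R)$ in which $\Psi_i$ has order $i$, define
$$D_\Psi=\sum_i\langle\Psi_i,\nabla^i\rangle,\qquad\mathcal H\Psi=\mathbb E\nabla^JD_\Psi f=\sum_iT_{i+J}(\Psi_i,\cdot).$$
For each power of two $\rho\in[d^{-B},d^{B+1}]$, consider the constraints
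$$\|\xi\|^2=1,\qquad\|\Psi\|^2\le\rho^2,\qquad\|\mathcal H\Psi-\xi^J\|^2\le\eta^2.\tag{3}$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(\xi,\Psi)$ of degree at most $20J$, with $\tilde{\mathbb E}1=1$. It vanishes on multiples of $\|\xi\|^2-1$. It is nonnegative on squares, and on squares times the slack of either inequality. If one exists, find by semidefinite programming the one that minimizes $\|\tilde{\mathbb E}\xi^{2J}\|$.

Regard $U=\xi^{4J}$ as a vector. For each power of two $\vartheta\in[d^{-C},4]$, let $\Pi$ project onto the eigenvectors of $\tilde{\mathbb E}UU^\top$ with eigenvalue at most $\vartheta$. Repeat the following $d^C$ times:

- Draw a standard Gaussian $g$, and take the top eigenvector of $\tilde{\mathbb E}[\langle g,\Pi U\rangle\,\Pi U(\Pi U)^\top]$.
- Reshape it into a $d\times d^{4J-1}$ matrix, and add its top left singular vector to $\mathcal U$, with both signs.

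### 3.2 Dictionary method

A *probe* is an operator
$$D=c_1\langle\psi,\nabla^2\rangle\partial_w^{a-1}+c_2\partial_w^a+c_3\partial_w^{a-1},\qquad\psi=P_w\,T_{a+2}(w^a,\cdot)\,P_w.$$
Here $w\in\mathcal U$, $P_w$ projects onto $w^\perp$, and $r_1<a\le r_1+I(r_1,1)+1$. The $c_i$ are multiples of $\gamma$ of size at most $d^{2B+1}$. There are polynomially many probes.

Given a set $\mathcal Z$ of functions, a *feature of order $t$* is a product of at most $t$ factors $x_i$, $\zeta$ or $\sigma^{(j)}(\zeta)$, with $\zeta\in\mathcal Z$ and $j\le t$. Let $\mathcal F_t(\mathcal Z)$ be the set of their linear combinations with coefficient $\ell_1$ norm at most $d^t$.

Start with $\mathcal Z=\emptyset$. In round $\ell$, for every probe $D$, minimize the convex function
$$\mathbb E\|\nabla\chi-\nabla Df\|^2+\gamma\,\mathbb E\operatorname{tr}\big[(\nabla^2\chi/\gamma)^{q_\ell}\big]\tag{4}$$
over $\chi\in\mathcal F_{t_\ell}(\mathcal Z)$, to additive accuracy $\gamma$. Here $q_\ell$ is a large even constant. Add all the minimizers to $\mathcal Z$, shifted by every multiple of $\gamma$ in $[-d^C,d^C]$.

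After $L$ rounds, let $\bar f$ minimize $\sum_{j\le A}\mathbb E\|\nabla^j(\chi-f)\|^2$ over $\mathcal F_{t_{L+1}}(\mathcal Z)$, for a large constant $A$. By (2), both objectives can be estimated up to a term that does not depend on $\chi$.

### 3.3 Peeling the top layer

Write $\mathbf m(F)=(\mathbb E\nabla^jF)_{j\le J+R}$ and $F_w=\partial_w^{r_1}f$. Keep $w\in\mathcal U$ if, for some $\rho$ as above, it passes three tests.

- **(T1)** Some $\Psi$ with $\|\Psi\|\le\rho$ has $\|\mathcal H\Psi-w^J\|\le\tau$.
- **(T2)** $\|\mathbf m(\partial_{w'}F_w)\|\le\tau/\rho$ for all unit $w'\perp w$.
- **(T3)** For all unit symmetric $M$ with $Mw=0$, the vector $\mathbf m(\langle M,\nabla^2\rangle F_w)$ is within $\tau/\rho$ of a multiple of $\mathbf m(\partial_wF_w)$.

These are least-squares and singular value computations on the $T_m$. Among the survivors, retain a maximal set whose pairwise inner products have absolute value at most $1/2$.

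Next we fit one neuron along each retained direction. Let $\mathcal P_K$ be the set of real polynomials $P$ of degree less than $r$ with
$$|P(0)|\le\log K,\qquad 1/K\le P'(0)\le K,\qquad|P^{(i)}(0)|\le K\ \ (i\ge2).$$
Put $\Phi(P)=\big((\sigma\circ P)^{(a)}(0)\big)_{r\le a\le r'}$. The constant $r$ is large, $r'$ and $N$ are given by Lemma 14, and $K=d^{1/N}$.

Given $w$ and $x$, minimize
$$\big\|(\partial_w^a\bar f(x))_{r\le a\le r'}-\lambda\Phi(P)\big\|$$
over $|\lambda|\le d^B$ and $P\in\mathcal P_K$. The number of unknowns is constant, so an inverse-polynomial grid suffices. Set $\tilde z_\nu(x)=P(0)$. Estimate $\lambda_\nu$ by the value of $\lambda$ at one random $x$.

### 3.4 Refinement

Let $\theta^0$ be the output of Step 4, and let $\phi(x)=\nabla_\theta f_{\theta^0}(x)$. With $\hat{\mathbb E}$ denoting the average over $n/2$ fresh samples, iterate
$$\theta^{t+1}=\theta^t+\big(\hat{\mathbb E}\phi\phi^\top\big)^{-1}\hat{\mathbb E}\big[\phi\,(y-f_{\theta^t})\big]\tag{5}$$
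for $\lceil\log_2n\rceil$ steps.

## 4 Risk Bound

For a hidden neuron, write $\mathbb E\nabla z_\nu=\kappa_\nu u_\nu$ with $\kappa_\nu\ge0$ and $\|u_\nu\|=1$. Put $Z_\nu=\mathbb E\nabla^2z_\nu$.

**Conditions for Theorem 2.** A network is *non-degenerate* if its widths and parameters are at most $d^B$ in size, and it and all its sub-networks satisfy the following.

- **(C1) Flatness.** The output and all the $z_\nu$ are flat. Also $\Pr[|z_\nu|>(\log d)^{2/3}]=d^{-\omega(1)}$.
- **(C2) Incoherence.** $\kappa_\nu\gtrsim1$, and $|\langle u_\nu,u_\mu\rangle|\lesssim\delta$ for $\mu\ne\nu$.
- **(C3) Isolation.** There are an even constant $r_0\geq 2$, scales $s_\nu\in[d^{-B},d^B]$ and flat functions $G_\nu$ such that
$$\partial_{u_\nu}^af/s_\nu\equiv_\delta\kappa_\nu^a\,G_\nu\,\sigma^{(a)}(z_\nu)\qquad\text{for all }a\ge r_0.$$
For a top neuron, $s_\nu=|\lambda_\nu|$ and $G_\nu=\operatorname{sign}\lambda_\nu$. For any other neuron, $\Lambda_\nu:=\mathbb E\nabla^2G_\nu$ satisfies $\|\Lambda_\nu\|\gtrsim1$ and $|\langle\Lambda_\nu,Z_\nu\rangle|\lesssim\delta$.
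- **(C4) Nonlinearity.** For all $r,j\ge1$ there is a constant $I(r,j)$ such that the matrix
$$\big(\mathbb E\sigma^{(r+i+m)}(z_\nu)\big)_{0\le i\le I(r,j),\ 1\le m\le j}$$
has $j$-th singular value $\gtrsim1$.

Condition (C3) says that differentiating many times along $u_\nu$ leaves only the contribution of $\nu$. The function $s_\nu G_\nu$ stands for the backpropagated signal $\partial f/\partial h_\nu$. Condition (C4) replaces the non-vanishing coefficients required by NN-LIFT. No weight matrix has to have full column rank.

**Theorem 2 (Deep-LIFT guarantees).** *Fix $L\geq 1$. Assume the input conditions, and let the network be non-degenerate. There is a constant $C$ such that the following holds when $n\ge d^C$ and $\epsilon_0\le d^{-C}$. Deep-LIFT runs in time $\mathrm{poly}(n)$, and w.h.p. returns a network with the correct widths that satisfies, up to symmetries,*
$$\|\hat\theta-\theta\|^2+\mathbb E\big[(f_{\hat\theta}-f)^2\big]\le d^C\Big(\frac1n+\epsilon_0^2\Big).$$

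**Theorem 3 (Random networks are non-degenerate).** *Fix $L$, $B\ge1$, $\beta_w>0$ and $\beta_b\ge0$. Assume the input conditions, and let $d^{1/B}\le k_\ell\le d^B$ for $1\le\ell\le L$. Draw the entries of $W_\ell$ from $\mathcal N(0,\beta_w/k_{\ell-1})$ and those of $b_\ell$ from $\mathcal N(0,\beta_b)$, all independently. Almost surely, the sequence of networks is non-degenerate, with $\delta=d^{-1/(4B)}$ and with $3B+2$ in place of $B$. The constants $r_0$ and $I(r,j)$ depend only on the fixed parameters.*

Theorem 1 follows from these two results by bounded convergence.

**Corollary 4 (Multimodal inputs).** *In the realizable setting, Theorem 1 also holds for any density $p$ with $\mathbb E\|x\|^2\le d^B$ and $p\ge d^{-B}p_0$, provided that $p_0$ satisfies the input conditions and $p_0/p$ can be evaluated.*

*Proof.* Keep each example with probability $d^{-B}p_0(x)/p(x)$. The kept examples have input density $p_0$, and they determine the parameters. The risk bound under $p$ follows because $f_\theta(x)$ is locally $d^C(1+\|x\|)$-Lipschitz in $\theta$. ∎

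**Remark 1 (Estimated scores).** It is enough to know the scores to accuracy $d^{-C}$ in $L^4$. They enter only through the moment estimates of Steps 1–4. Step 5 does not use them, so their error creates no floor in the risk.

## 5 Proof Sketch

**Finding the directions.** By isolation, a differential operator with constant coefficients turns $f$ into a function of the single neuron $z_\nu$. A suitable combination of such operators makes $u_\nu$ a solution of (3). Isolation also forces every other solution to be nearly parallel or nearly orthogonal to $u_\nu$. This dichotomy has a sum-of-squares proof of constant degree, which is all that the rounding needs. We never require a low-rank approximation of the whole tensor.

**Going up.** A probe gives access to a function $\omega(z_\nu)$. The penalty in (4) restricts the fit to functions with small Hessian. Among those, the best fit to $\omega(z_\nu)$ is a multiple of $z_\nu$ itself. Taylor expansion around these coarse estimates then represents the next layer to any inverse-polynomial accuracy. This is what stops errors from accumulating over a wide layer.

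**Going down.** Along the direction of a top neuron, the rest of the network is nearly a polynomial of constant degree. High derivatives remove it, so the surrogate determines $z_\nu(x)$ very accurately. These values are labels for a network with one layer fewer.

Appendices A and B prove Theorem 2. Appendix C proves Theorem 3.

## 6 Conclusion

Score functions make typical sigmoidal networks trainable in polynomial time at every fixed depth and every polynomial width. The exponent is large and, because two lemmas use compactness, not explicit. We do not claim that the method is practical. Our proofs do not cover ReLU activations, growing depth or unknown input densities. We also do not know whether networks obtained by training are non-degenerate.

## Appendix A. Flat Functions

Applying (1) to $|F-\mathbb EF|^{q/2}$ and using Hölder's inequality gives the standard bound
$$\|F-\mathbb EF\|_{L^q}\le C_q(\log d)^{B/2}\|\nabla F\|_{L^q}\qquad(q\ge2).\tag{6}$$
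In particular $\|x\|\lesssim\sqrt d$, and $\|x\|\le2\sqrt{Bd}$ with probability $1-d^{-\omega(1)}$.

We use three closure properties. The product of an $\epsilon$-small and an $\epsilon'$-small function is $\epsilon\epsilon'$-small. So is the image of an $\epsilon$-small function under a constant-coefficient operator with coefficients $\lesssim\epsilon'$. If $z$ is $1$-small, so is $\sigma^{(a)}(z)$.

**Lemma 5 (Freezing derivatives).** *Let $\zeta_1,\dots,\zeta_t$ be flat and $j_1,\dots,j_t\ge1$. For unit tensors $M$,*
$$\Big\langle M,\bigotimes_i\nabla^{j_i}\zeta_i\Big\rangle\equiv_\delta\Big\langle M,\bigotimes_i\mathbb E\nabla^{j_i}\zeta_i\Big\rangle.$$

*Proof.* A derivative of positive order of the left side is a sum of terms $(N_1\otimes\dots\otimes N_t)M$. Here $N_i$ is the $d^{m_i}\times d^{j_i}$ matricization of $\nabla^{j_i+m_i}\zeta_i$, and some $m_i$ is positive. Each term has norm at most $\prod_i\|N_i\|_{\rm op}\lesssim\delta$. By (6), the left side is $\equiv_\delta$ its mean.

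In particular, $X=\nabla^{j_1}\zeta_1$ has $\|\operatorname{Cov}X\|_{\rm op}\lesssim\delta^2$. For any random tensor $Y$,
$$\|\mathbb E[X\otimes Y]-\mathbb EX\otimes\mathbb EY\|^2\le\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|Y\|^2.$$
Apply this to one factor at a time. ∎

We drop the index $\nu$ when the neuron is fixed. Let $G$ be flat, $\Lambda=\mathbb E\nabla^2G$ and $\varphi=\sigma^{(a)}$. For unit $w$ and symmetric $M\lesssim1$, Lemma 5 gives
$$\partial_w(G\varphi(z))\equiv_\delta\langle w,\mathbb E\nabla G\rangle\varphi(z)+\kappa\langle w,u\rangle G\varphi'(z),\tag{7}$$
$$\begin{aligned}\langle M,\nabla^2\rangle(G\varphi(z))\equiv_\delta{}&\langle M,\Lambda\rangle\varphi(z)+\langle M,Z\rangle G\varphi'(z)\\&+2\kappa\langle Mu,\mathbb E\nabla G\rangle\varphi'(z)+\kappa^2\langle Mu,u\rangle G\varphi''(z).\end{aligned}\tag{8}$$
Flatness gives $\|\Lambda\|_{\rm op},\|Z\|_{\rm op}\lesssim\delta$. The second line of (8) can therefore be dropped when $M$ is a combination of $\Lambda$ and $Z$ with coefficients $\lesssim1$.

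**Lemma 6 (Slow directions).** *For every $c>0$ there is $c'>0$ with the following property. Let $\mathcal N$ consist of all neurons below layer $L$ and any set of top neurons. Suppose a unit vector $w$ has $|\langle w,u_\mu\rangle|\lesssim d^{-c}$ for all $\mu\in\mathcal N$. Then $\partial_w^a\sigma^{(i)}(z_\mu)$ is $d^{-c'a}$-small for all $\mu\in\mathcal N$, $a\ge1$ and $i\ge0$.*

*Proof.* Assume $c\le c_0$. By the chain rule, it suffices to prove the bound for $\partial_w^az_\mu$. Lemma 5 shows that $\partial_wz_\mu$ is $d^{-c}$-small, and hence so is every $\partial_w^az_\mu$.

In the first layer these derivatives vanish for $a\ge2$. If the claim holds for the previous layer with exponent $c'$, then $\partial_w^az_\mu$ is also $d^{2B-c'a}$-small. The smaller of the two bounds is at most $d^{-c''a}$, where $c''=\min(c'/2,\,cc'/(4B))$. ∎

**Lemma 7 (Approximate directions).** *If $\|w-u\|\lesssim\epsilon$ with $\delta\le\epsilon\le\gamma^{1/4}$, then $\partial_w^af/s\equiv_\epsilon\kappa^aG\sigma^{(a)}(z)$ for all $a\ge r_1$.*

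*Proof.* Expand $(\partial_u+\partial_{w-u})^af/s$. By (C3), the term without $\partial_{w-u}$ gives the right side, and the other terms with at least $r_0$ copies of $\partial_u$ are $\epsilon$-small. Since $f$ is $1$-small, the remaining terms are $(\epsilon^{a-r_0+1}/s)$-small. This is at most $\epsilon$ by the choice of $r_1$. ∎

## Appendix B. Proof of Theorem 2

Steps 1–3 use the data only through polynomially many averages of known functions, possibly multiplied by $y$. This includes (4), which is a polynomial of constant degree in the coefficients of $\chi$. Each average has polynomially bounded variance.

So, for any constant $A$, Chebyshev's inequality makes all these averages accurate to $d^{-A}$ w.h.p., provided that $n$ and $1/\epsilon_0$ exceed a suitable power of $d$. We treat the estimates as exact, since such errors are absorbed in the bounds below. The same applies to the error from solving the convex programs by the ellipsoid method, because our sum-of-squares derivations have polynomially bounded coefficients.

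### B.1 Tensor method guarantees

Fix a neuron. Let $\rho_\nu$ be a power of two in $[\gamma^{-1/4}/s,\,2\gamma^{-1/4}/s]$. Choose a unit $u'\perp u$ with $\mathbb E\nabla G\in\operatorname{span}(u,u')$, and let $Q$ project onto $\{u,u'\}^\perp$. Put $\alpha=\langle u,\xi\rangle$ and
$$Y(\xi)=u^{r_0}\otimes\big(Q\xi\otimes\xi+u'\otimes u'\big)\otimes\xi^{J-r_0-2}.$$

**Lemma 8.**

*(a) Some $\Psi$ has $\|\Psi\|\le\rho_\nu$ and $\|\mathcal H\Psi-u^J\|\lesssim\delta$.*

*(b) Given $\|\xi\|^2=1$, the following have sum-of-squares proofs of degree at most $2J$:*
$$\langle\xi^J,Y\rangle=\alpha^{r_0}(1-\alpha^2),\qquad\|Y\|^2\le2,\qquad\|\mathcal H^\top Y\|^2\le d^{o(1)}s^2\delta^2.$$

*Proof.* (a) For $a\ge r_0$, let
$$D_a=\frac{G\,\partial_u^a}{s\kappa^a}\quad\text{for a top neuron},\qquad D_a=\frac{\langle\Lambda,\nabla^2\rangle\partial_u^a}{s\kappa^a\|\Lambda\|^2}\quad\text{otherwise}.$$
By (C3) and (8), $D_af\equiv_\delta\sigma^{(a)}(z)$.

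By (C4), there are coefficients $c_i\lesssim1$ such that $\omega=\sum_ic_i\sigma^{(r_0+i)}$ has $\mathbb E\omega^{(m)}(z)=0$ for $1\le m<J$ and $\mathbb E\omega^{(J)}(z)=\kappa^{-J}$. Expand $\nabla^J\omega(z)$ by the chain rule and apply Lemma 5. Only the term $\omega^{(J)}(z)(\nabla z)^J$ survives in expectation, so
$$\mathbb E\nabla^J\omega(z)=u^J+\tilde O(\delta).$$
Take $D_\Psi=\sum_ic_iD_{r_0+i}$, which has $\|\Psi\|\lesssim1/s$.

(b) The first two statements follow from $\|Q\xi\|^2+\langle u',\xi\rangle^2=1-\alpha^2$. For the third, Cauchy–Schwarz gives
$$\|\mathcal H^\top Y\|^2\le2\sum_i\|T_{i+J}(u^{r_0}\otimes Q\xi,\cdot)\|^2+2\sum_i\|T_{i+J}(u^{r_0}\otimes u'\otimes u',\cdot)\|^2.$$
By (C3) and (7), $\partial_w\partial_u^{r_0}f$ is $s\delta$-small for unit $w\perp u,u'$. So is $\partial_{u'}^2\partial_u^{r_0}f$. Hence the first sum is a quadratic form in $\xi$ of operator norm $\lesssim s^2\delta^2$, and the second is a number $\lesssim s^2\delta^2$. ∎

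**Lemma 9.** *If $J$ is large enough, then w.h.p. $\mathcal U$ contains a vector within $O(\gamma)$ of every $u_\nu$.*

*Proof.* Consider $\rho=\rho_\nu$, and write $\pi_i=\tilde{\mathbb E}\alpha^i$ for even $i$.

*A lower bound.* The matrix $\mathcal H$ has at most $\|\mathcal H\|^2\rho^2/\eta^2\le d^{C_1}/4$ singular values above $\eta/\rho$. Since $\|\mathcal H\|\lesssim1$, the constant $C_1$ does not depend on $J$.

Let $X=\tilde{\mathbb E}\,\xi^J(\xi^J)^\top$. By (3), $X$ has trace at least $1-4\eta^2\ge1/2$ on the corresponding left singular space. Hence $\|X\|^2\ge d^{-C_1}$. By Lemma 8(a), a point mass with $\xi=u$ is feasible. First-order optimality of the minimum-norm solution now gives
$$\pi_{2J}=\langle X,u^{2J}\rangle\ge\|X\|^2\ge d^{-C_1}.$$

*The moments stop decaying.* By Lemma 8(b),
$$\alpha^{r_0}(1-\alpha^2)=\langle\xi^J-\mathcal H\Psi,Y\rangle+\langle\Psi,\mathcal H^\top Y\rangle.\tag{9}$$
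Under (3), completing squares bounds the right side by
$$\frac{\|\xi^J-\mathcal H\Psi\|^2}{2\eta}+\frac{\eta\|Y\|^2}2+\frac{\eta\|\Psi\|^2}{2\rho^2}+\frac{\rho^2\|\mathcal H^\top Y\|^2}{2\eta}\le3\eta.$$
Multiplying by the square $\alpha^{i-r_0}$ gives $0\le\pi_i-\pi_{i+2}\le3\eta\,\pi_{i-r_0}$.

By Cauchy–Schwarz, the ratios $\pi_{i+2}/\pi_i$ are nondecreasing. For $i\ge2J$ they are therefore at least $d^{-C_1/J}$. So, for large $J$ and even $i\in[4J,12J]$,
$$\pi_i-\pi_{i+2}\le3\eta\,d^{C_1r_0/(2J)}\pi_i\le\gamma^2\pi_i.$$

*Rounding.* Put $V=u^{4J}$, $\pi=\pi_{4J}\ge d^{-2C_1}$ and $S=\tilde{\mathbb E}UU^\top$. The reweighted functional $\tilde{\mathbb E}'[\,\cdot\,]=\tilde{\mathbb E}[\alpha^{4J}\,\cdot\,]/\pi$ satisfies
$$\tilde{\mathbb E}'\|U-V\|^2=2-2\pi_{8J}/\pi=O(\gamma^2),\qquad\tilde{\mathbb E}'\|UU^\top-VV^\top\|^2=2-2\pi_{12J}/\pi=O(\gamma^2).$$
Hence, with errors in Euclidean norm,
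$$SV=\pi(V+O(\gamma)),\qquad\tilde{\mathbb E}[\langle V,U\rangle UU^\top]=\pi(VV^\top+O(\gamma)).\tag{10}$$
Take $\vartheta\in[2\pi,4\pi]$ and $V_1=V-\Pi V$. Expanding the first relation in the eigenbasis of $S$ gives $\|V_1\|=O(\gamma)$ and $V_1^\top SV_1=O(\gamma^2\pi)$.

Define $\Theta(v)=\tilde{\mathbb E}[\langle v,U\rangle\,\Pi U(\Pi U)^\top]$. For every matrix $M$,
$$\tilde{\mathbb E}\langle M,\Pi U(\Pi U)^\top\rangle^2\le\tilde{\mathbb E}\|M\Pi U\|^2\le\vartheta\|M\|^2.$$
Thus $\|\Theta(v)\|^2\le\vartheta\,v^\top Sv$, and in particular $\|\Theta(V_1)\|=O(\gamma\pi)$. For $V_0=\Pi V/\|\Pi V\|$, relation (10) now gives
$$\Theta(V_0)=\pi(V_0V_0^\top+O(\gamma)).$$

Complete $V_0$ to an orthonormal basis $V_0,e_1,e_2,\dots$ of the range of $\Pi$. The algorithm's matrix is $g_0\Theta(V_0)+E$, where $E=\sum_{i\ge1}g_i\Theta(e_i)$ and the $g_i$ are independent standard Gaussians. By symmetry of the third moment,
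$$\sum_{i\ge1}\|\Theta(e_i)v\|^2=\|(\mathrm{Id}-V_0V_0^\top)\Theta(\Pi v)\|^2.$$
This is at most $\vartheta^2$ for every unit $v$, and is $O(\gamma^2\pi^2)$ for $v=V_0$.

For symmetric $m\times m$ matrices, $\mathbb E\|\sum g_iM_i\|_{\rm op}\le(2\|\sum M_i^2\|_{\rm op}\log2m)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). So, with probability at least $1/2$,
$$\|E\|_{\rm op}=O(\pi\sqrt{\log d}),\qquad\|EV_0\|=O(\gamma\pi).$$
Independently, $g_0$ exceeds a large constant multiple of $\sqrt{\log d}$ with inverse-polynomial probability.

On both events, the top eigenvalue is at least $0.8g_0\pi$ and all the others are at most $0.2g_0\pi$. Moreover, the matrix maps $V_0$ to $g_0\pi(V_0+O(\gamma))$. So the top eigenvector is within $O(\gamma)$ of $\pm V$, and its top left singular vector is within $O(\gamma)$ of $\pm u$. Polynomially many repetitions serve all the neurons. ∎

### B.2 Dictionary method guarantees

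**Lemma 10.** *For each neuron, some probe satisfies $Df\equiv_\gamma\omega(z)$, where $\mathbb E\omega'(z)=1$ and $\sup|\omega'|\lesssim1$.*

*Proof.* Take $w\in\mathcal U$ within $O(\gamma)$ of $u$. By (C4), some allowed $a$ has $|\mathbb E\sigma^{(a)}(z)|\gtrsim1$. Let $\omega=\sigma^{(a-1)}/\mathbb E\sigma^{(a)}(z)$. For a top neuron, Lemma 7 shows that the term with $c_3$ suffices.

Otherwise, Lemma 7 and (8) give
$$\psi/(s\kappa^a)=\psi_0+\tilde O(\gamma),\qquad\psi_0=\mathbb E[\sigma^{(a)}(z)]\,\Lambda+\mathbb E[G\sigma^{(a+1)}(z)]\,Z.$$
Applying them again,
$$\frac{\langle\psi,\nabla^2\rangle\partial_w^{a-1}f}{s^2\kappa^{2a-1}}\equiv_\gamma\langle\psi_0,\Lambda\rangle\sigma^{(a-1)}(z)+\langle\psi_0,Z\rangle G\sigma^{(a)}(z).$$
By (C3), $|\langle\psi_0,\Lambda\rangle|\gtrsim1$. Choose $c_1$ to normalize the first term and $c_2$ to cancel the second. Rounding the $c_i$ to multiples of $\gamma$ changes $Df$ by a $\gamma$-small function, since $f$ is $1$-small. ∎

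Call $\mathcal Z$ *$(\ell,q)$-good* if, for each neuron $\nu$ in layers $1,\dots,\ell$, it contains a function $\hat z_\nu$ with $\|\hat z_\nu-z_\nu\|_{L^q}\le\gamma^{1/3}$.

**Lemma 11.** *Let the functions in $\mathcal Z$ be polynomially bounded, and fix $A$. There is a constant $t$, depending on $\mathcal Z$ only through the exponents in those bounds, with the following property. For every $q'$ there is $q$ such that, if $\mathcal Z$ is $(\ell-1,q)$-good, then every pre-activation $z$ in layer $\ell\le L+1$ has an approximant $\chi\in\mathcal F_t(\mathcal Z)$ with*
$$\|\nabla^j(\chi-z)\|_{L^{q'}}\le d^{-A}\qquad(0\le j\le A).$$

*Proof.* Let $\Omega$ be the set where $\|x\|\le d$ and $|\hat z_\nu-z_\nu|\le\gamma^{1/4}$ for all $\nu$ below layer $\ell$. Then
$$\Pr[\Omega^c]\le Ld^B\gamma^{q/12}+d^{-\omega(1)}.$$
For $x\in\Omega$, define the submultiplicative seminorm
$$|F|_x=\sum_{j\le A}\frac{\|\nabla^jF(x)\|}{j!\,\Gamma^j}.$$
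Choose $\Gamma=d^C$ so that the terms with $j\ge1$ contribute at most $\gamma^{1/4}$ for every $z_\nu$ and $\hat z_\nu$. Then $|z_\nu-\hat z_\nu|_x\le3\gamma^{1/4}$. Since $\sigma$ is bounded and analytic on $|\operatorname{Im}t|\le1$, Cauchy's estimates give $|\sigma^{(i)}(\hat z_\nu)/i!|_x\le C2^i$.

We claim that, for every $A'$, each pre-activation in layers $1,\dots,\ell$ has an approximant of constant order with $|\chi-z|_x\le d^{-A'}$ on $\Omega$. The first layer is represented exactly. Given the claim for one layer, consider the series
$$\sigma(z_\nu)=\sum_{i\ge0}\frac{\sigma^{(i)}(\hat z_\nu)}{i!}(z_\nu-\hat z_\nu)^i,$$
which converges in $|\cdot|_x$. Truncate it to $i<m$, and replace $z_\nu$ by its approximant. The error is $O(\gamma^{m/4}+d^{-A'})$, and the next weight matrix multiplies it by at most $d^{2B}$. Since $m$ and $A'$ are arbitrary, the claim follows.

Take $A'$ large enough to absorb $A!\,\Gamma^A$. No choice so far depends on $q$. By Hölder's inequality, $\Omega^c$ contributes at most $d^C\Pr[\Omega^c]^{1/(2q')}$, which is small enough for large $q$. ∎

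**Lemma 12.** *For every $A$, the constants can be chosen so that w.h.p. $\|\nabla^j(\bar f-f)\|_{L^2}=O(d^{-A})$ for all $j\le A$.*

*Proof.* Choose $t_1,\dots,t_{L+1}$ in this order by Lemma 11. Use accuracy exponent $2$ for $\ell\le L$, and $A$ for $\ell=L+1$. The bounds on the dictionary depend only on the earlier $t_\ell$. Then choose $q_L,\dots,q_1$ in this order, again by Lemma 11. It remains to show that round $\ell$ makes an $(\ell-1,q_{\ell-1})$-good dictionary $(\ell,q_\ell)$-good.

Fix a neuron in layer $\ell$ and its probe from Lemma 10. Write $q=q_\ell\ge4$ and
$$\Delta=\nabla Df-\nabla z=(\omega'(z)-1)\nabla z+\tilde O(\gamma).$$
For large $q$, the approximant from Lemma 11 has penalty at most $\gamma d\,(d^{o(1)}\delta/\gamma)^q\le\gamma$. Its objective value is therefore $\mathbb E\|\Delta\|^2+\tilde O(\gamma)$.

Let $\chi$ be the computed minimizer. Put $e=\chi-z$, and let $H$ be the $L^q$ norm of $\|\nabla^2\chi\|_{\rm op}/\gamma$. Comparing the two objective values gives
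$$\|\nabla e\|_{L^2}^2+\gamma H^q\le2\,\mathbb E\langle\nabla e,\Delta\rangle+\tilde O(\gamma).\tag{11}$$
The $L^q$ norm of $\|\nabla^2e\|_{\rm op}$ is at most $\gamma(H+1)$. Applying (6) to $\|\nabla e\|$ gives
$$\|\nabla e\|_{L^q}\lesssim\|\nabla e\|_{L^2}+\gamma(H+1).\tag{12}$$

Since $\mathbb E\omega'(z)=1$, the main part of $\mathbb E\langle\nabla e,\Delta\rangle$ is the covariance of $\omega'(z)$ and $\langle\nabla e,\nabla z\rangle$. The gradient of the latter is $\nabla^2e\,\nabla z+\nabla^2z\,\nabla e$. Bounding the covariance by (1), flatness and (12), we obtain from (11)
$$\|\nabla e\|_{L^2}^2+\gamma H^q\lesssim\gamma\big(1+H+\|\nabla e\|_{L^2}\big).$$
Hence $H\lesssim1$ and $\|\nabla e\|_{L^2}\lesssim\gamma^{1/2}$. By (12) and (6), $\|e-\mathbb Ee\|_{L^q}\lesssim\gamma^{1/2}$. One of the constant shifts removes $\mathbb Ee$ to within $\gamma$. ∎

### B.3 Peeling guarantees

**Lemma 13.** *If $J$ is large enough, Step 3 retains exactly one vector for each top neuron $\nu$, and no others. That vector is within $\tilde O(\gamma^{1/4})$ of $\pm u_\nu$.*

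*Proof.* Let $w$ be within $O(\gamma)$ of the direction of a top neuron, and take $\rho=\rho_\nu$. Lemma 8(a) gives (T1). By Lemma 7, (7) and (8), the quantities in (T2) and (T3) are $\lesssim s\gamma$. In (T3) the multiple is $\langle M,Z\rangle/\kappa$. Since $\tau/\rho\ge s\gamma^{3/4}/2$, the vector $w$ passes.

Conversely, suppose $w$ passes with some $\rho$. Let $\nu$ be any neuron, and put $\alpha=\langle w,u\rangle$.

- If $\rho\le\rho_\nu$, then (9) with $\xi=w$, together with (T1), gives $\alpha^{r_0}(1-\alpha^2)\le2\tau$.
- If $\rho>\rho_\nu$, contract the relation in Lemma 8(a) with $w^{r_1}\otimes(u-\alpha w)\otimes u^{J-r_1-1}$. Then (T2) gives $|\alpha|^{r_1}(1-\alpha^2)\le2\tau$.

So, for each neuron, either $w$ is within $O(\gamma^{1/4})$ of $\pm u$, or $|\alpha|=O(\tau^{1/r_1})$.

Suppose the second alternative holds for every neuron. By Lemma 6, $\partial_w^Jf$ is $d^{2B-c'J}$-small, where $c'$ does not depend on $J$. For large $J$, this contradicts (T1), which implies
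$$1/2\le\langle\mathcal H\Psi,w^J\rangle=\mathbb E\,D_\Psi\partial_w^Jf.\tag{13}$$

Thus $w$ is close to $\pm u$ for some neuron. The tests ignore the sign, so assume it is $+u$. By (13) and Lemma 7, $1/\rho\lesssim s$.

Suppose this is not a top neuron. Apply (T3) to the normalization of $P_w\Lambda P_w=\Lambda+\tilde O(\delta)$. By (7) and (8), there is a number $\beta$ with
$$\Big\|\mathbf m\big(\|\Lambda\|^2\sigma^{(r_1)}(z)-\beta G\sigma^{(r_1+1)}(z)\big)\Big\|\lesssim(1+|\beta|)\gamma^{1/4}.$$
By (C4), choose $i\le I(r_1,1)$ with $|\mathbb E\sigma^{(r_1+1+i)}(z)|\gtrsim1$.

First contract the component of order $i+2$ with $\Lambda\otimes u^i$. By (7) and (8), the first summand contributes $\tilde O(\delta)$, and we obtain $|\beta|\lesssim\gamma^{1/4}$. Then contract the component of order $i+1$ with $u^{i+1}$. This gives $|\mathbb E\sigma^{(r_1+1+i)}(z)|\lesssim\gamma^{1/4}$, a contradiction.

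Finally, by (C2), two survivors belong to the same neuron exactly when their inner product exceeds $1/2$ in absolute value. ∎

**Lemma 14 (One neuron along a line).** *For every $r\ge2$ there are $r'$ and $N$ such that, for all $K\ge2$, $P,Q\in\mathcal P_K$ and $c\in\mathbb R$,*
$$|1-c|+|P(0)-Q(0)|\le K^N\|\Phi(P)-c\,\Phi(Q)\|.$$

*Proof.* Tanh is an affine rescaling of the logistic function, so we treat the latter. First allow all derivatives of order at least $r$.

*Injectivity.* Suppose $\sigma(P)-c\,\sigma(Q)$ is a polynomial. It is bounded on $\mathbb R$, and hence constant. As $t\to+\infty$, the function $\sigma(P)$ differs from its limit by $\pm e^{-|P|}(1+o(1))$, and likewise for $Q$. So $c\ne0$ and $|P|-|Q|$ converges.

Both linear coefficients are positive, so $Q=P+b$ for a constant $b$. Then $\sigma'(t)=c\,\sigma'(t+b)$ identically. This forces $b=0$ and $c=1$.

*Injectivity of the differential.* Suppose $\dot c\,\sigma(P)+\dot P\sigma'(P)$ is a polynomial, where $\dot P$ is a polynomial. Again it is constant. With $\sigma_\infty=\lim_{t\to+\infty}\sigma(P(t))$, we get
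$$\dot P=-\dot c\,\frac{\sigma(P)-\sigma_\infty}{\sigma'(P)}.$$
The fraction is nonconstant and has a finite limit at $+\infty$. So $\dot c=0$ and $\dot P=0$.

*A quantitative bound.* All the equations above are polynomial in the coordinates $(\sigma(P(0)),P'(0),\dots,P^{(r-1)}(0))$. By Hilbert's basis theorem, finitely many orders $r\le a\le r'$ imply both conclusions. The case $c=0$ shows that $\Phi$ never vanishes.

Let $m(K)$ be the infimum of
$$\frac{\|\Phi(P)-c\Phi(Q)\|}{|1-c|+\|P-Q\|}$$
over $(1,P)\ne(c,Q)$, with distances measured in these coordinates. It is positive by compactness. The differential handles sequences that approach the diagonal, and $\Phi\ne0$ handles $|c|\to\infty$.

The function $1/m(K)$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially (Bochnak, Coste and Roy, 1998, §2.6). Converting $\sigma(P(0))$ back to $P(0)$ costs a factor $O(K)$. ∎

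**Lemma 15.** *For every $A$, the constants can be chosen so that w.h.p., up to sign flips, Step 3 estimates each $\lambda_\nu$ within $d^{-A}$ and achieves $\|\tilde z_\nu-z_\nu\|_{L^2}\le d^{-A}$.*

*Proof.* Let $w$ be the retained vector, and flip the neuron so that $w$ is near $u_\nu$. Fix a large $A_1$. Apply Lemma 6 to all the other neurons. It gives an $r$ such that $\partial_w^a(f-\lambda_\nu\sigma(z_\nu))$ and $\partial_w^az_\nu$ are $d^{-A_1}$-small for every $a\ge r$.

Let $P_x$ be the Taylor polynomial of degree $r-1$ of $t\mapsto z_\nu(x+tw)$. By (C1), (C2) and Lemma 5, it lies in the interior of $\mathcal P_K$ with probability $1-d^{-\omega(1)}$. Apply Lemma 12 with a large enough exponent. Then, except with probability $d^{-A_1}$,
$$\big\|(\partial_w^a\bar f(x))_{r\le a\le r'}-\lambda_\nu\Phi(P_x)\big\|\le d^{1-A_1}.$$

On a fine enough grid, the minimizer has residual at most twice this bound. Since $K^N=d$ and $|\lambda_\nu|\ge d^{-B}$, Lemma 14 bounds both the error in $z_\nu(x)$ and the relative error in $\lambda_\nu$ by $O(d^{B+2-A_1})$.

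On the exceptional set, use $|\tilde z_\nu|\le\log d$ and $z_\nu\lesssim1$. Now take $A_1$ large. ∎

### B.4 Regression and refinement guarantees

**Lemma 16.** *The matrix $\mathbb E[\nabla_\theta f\,\nabla_\theta f^\top]$ has least eigenvalue at least $d^{-C}$.*

*Proof.* Let dots denote derivatives in a parameter direction $\dot\theta$ with $\|\dot\theta\|\le1$. We prove by induction on $L\geq 0$ that for every $A$ there is $A'$ such that $\|\dot f\|_{L^2}\le d^{-A'}$ implies $\|\dot\theta\|\le d^{-A}$. The case $A=1$ proves the lemma.

For a polynomially bounded $F$, integration by parts gives
$$\mathbb E\|\nabla F\|^2=\mathbb E\big[F\,(\langle\mathcal S_1,\nabla F\rangle-\operatorname{tr}\nabla^2F)\big]\le d^C\|F\|_{L^2}.$$
By iteration, a large $A'$ makes any fixed number of derivatives of $\dot f$ smaller in $L^2$ than any fixed power of $1/d$. This settles the affine case $L=0$.

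For $L\ge1$, summing over the top neurons,
$$\dot f=\dot b_{L+1}+\sum_\mu\big(\dot\lambda_\mu\sigma(z_\mu)+\lambda_\mu\sigma'(z_\mu)\dot z_\mu\big).$$
Each $\dot z_\mu$ is a combination, with coefficient $\ell_1$ norm at most $d^C$, of products of boundedly many factors. Each factor is an input coordinate, or $\sigma$ or $\sigma'$ of a lower pre-activation.

Fix a top neuron $\nu$ and a large $A_1$. By Lemma 6 there is an $r$ such that, for $a\ge r$, the $a$-th derivatives along $u_\nu$ of $z_\nu$, of $\dot z_\nu$ and of the sum over $\mu\ne\nu$ are $d^{-A_1}$-small.

Let $P_x$ and $\dot P_x$ be the Taylor polynomials of degree $r-1$ of $z_\nu$ and $\dot z_\nu$ along $u_\nu$. Then, with $C$ independent of $A_1$,
$$(\partial_{u_\nu}^a\dot f)_{r\le a\le r'}=\dot\lambda_\nu\Phi(P_x)+\lambda_\nu\,\mathrm d\Phi_{P_x}(\dot P_x)+\tilde O(d^{C-A_1}).$$
For large $A'$, the left side is at most $d^{-A_1}$ except with probability $d^{-A_1}$. Outside a set of probability $2d^{-A_1}$, the infinitesimal form of Lemma 14 then gives
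$$|\dot\lambda_\nu|+|\dot z_\nu(x)|\le d^{C-A_1}.$$
Since $\dot z_\nu\lesssim d^C$, we can make $\dot\lambda_\nu$ and $\|\dot z_\nu\|_{L^2}$ smaller than any fixed power of $1/d$. The same then holds for $\dot b_{L+1}$. Every other parameter belongs to the sub-network of some top neuron, so the induction hypothesis finishes the proof. ∎

**Proof of Theorem 2.** We first show, by induction on $L$, that for every $A$, Steps 1–4 recover $\theta$ within $d^{-A}$ once $n$ and $1/\epsilon_0$ exceed a suitable power of $d$.

Lemmas 13 and 15 identify the top neurons. They give $\lambda_\nu$ and $z_\nu$ to any inverse-polynomial accuracy. If $L\ge2$, then $\tilde z_\nu(x)$ is a bounded label for a non-degenerate network of depth $L-1$, with misspecification as small as the induction hypothesis requires. So the recursive call recovers the lower layers to any inverse-polynomial accuracy.

The second-moment matrix of $(h_{L-1},1)$ is a principal submatrix of the matrix in Lemma 16 for the sub-network $z_\nu$. The regressions therefore amplify errors by only a fixed power of $d$. The same is true of the estimate of the output bias. This completes the induction.

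For Step 5, let $\theta$ be the representative nearest to $\theta^0$, and put $e_t=\|\theta^t-\theta\|$. Near $\theta$, the first two parameter derivatives of the network are at most $(d+\|x\|)^C$. By Lemma 16 and Chebyshev's inequality, w.h.p.
$$\hat{\mathbb E}\phi\phi^\top\succeq d^{-C}\,\mathrm{Id},\qquad\big\|\hat{\mathbb E}[\phi\,(y-f)]\big\|\le d^C(n^{-1/2}+\epsilon_0),$$
and the empirical moments of $\|x\|$ of the orders we need are at most $d^C$. Taylor's formula in (5) gives
$$e_{t+1}\le d^C(e_0+e_t)\,e_t+d^C(n^{-1/2}+\epsilon_0),$$
with $C$ independent of $A$.

Take $A$ large, and then take $n$ and $1/\epsilon_0$ to be large powers of $d$. The first term is then at most $e_t/2$ throughout. After $\lceil\log_2n\rceil$ steps, $e_t\le3d^C(n^{-1/2}+\epsilon_0)$. The risk is at most $d^Ce_t^2$.

All orders and degrees are constant, and there are at most $L$ levels of recursion. The running time is therefore polynomial. ∎

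## Appendix C. Proof of Theorem 3

Here $\delta=d^{-1/(4B)}$, so $k_\ell^{-1/2}\le\delta^2$ for $0\le\ell\le L$.

Write $X\prec\epsilon$ if every fixed $L^q$ norm of $X$ is at most $d^{o(1)}\epsilon$, where the norm is now over *all* the randomness, including the parameters. This relation is preserved by products, averages and conditional expectations. By Markov's inequality and the Borel–Cantelli lemma, it implies $X\lesssim\epsilon$ almost surely, simultaneously for polynomially many such $X$.

Each sub-network is itself a random network. We give the argument for the full network, and all the union bounds also cover the polynomially many sub-networks.

Gaussian tail and density bounds show that, almost surely for large $d$, all parameters are at most $d$ and all weights are at least $d^{-3B-2}$ in absolute value. Given the lower layers and an input with $\|x\|\le2\sqrt{Bd}$, each $z_\nu$ is a centered Gaussian of bounded variance. This gives the tail bound in (C1).

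### C.1 Propagation of derivatives

On $\mathbb R^k$, use the normalized inner product $(y,y')=\langle y,y'\rangle/k$. A *jet* at layer $\ell$ is a family $(y_S)$ of vectors in $\mathbb R^{k_\ell}$, indexed by the subsets $S$ of a fixed finite set. It represents the mixed partial derivatives of a smooth map into that layer. By the chain rule, the next layer turns it into
$$z_S=W_{\ell+1}^\top y_S+b_{\ell+1}1_{S=\emptyset},\qquad y^+_S=\sum_{\mathcal Q}\sigma^{(|\mathcal Q|)}(z_\emptyset)\prod_{S'\in\mathcal Q}z_{S'}.$$
The sum is over the partitions $\mathcal Q$ of $S$, and the operations are coordinatewise.

**Lemma 17.** *Let $y^1,y^2$ be jets at layer $\ell$ that are independent of the higher parameters and satisfy $(y^a_S,y^a_S)\prec1$.*

*(a) Every coordinate of the propagated jets, including the output, is $\prec1$.*

*(b) If $(y^a_S,y^b_{S'})\prec\delta^2$ for all $a,b$ and all $S\ne S'$, then the same holds at every higher hidden layer.*

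*Proof.* It suffices to treat one layer. Given layer $\ell$, the vectors $(z^a_{S,i})_{a,S}$ are i.i.d. over the units $i$. They are centered Gaussians whose covariance $\Gamma$ has entries $\prec1$. This gives (a).

A new inner product is an average of $k_{\ell+1}$ independent copies of a function $\varphi$ of this Gaussian vector. The function and its derivatives have polynomial growth. By the Marcinkiewicz–Zygmund inequality, the average differs from $\mathbb E_\Gamma\varphi$ by $\prec\delta^2$.

Let $\Gamma^0$ be $\Gamma$ with all entries having $S\ne S'$ set to zero. It is block diagonal and positive semidefinite. Gaussian interpolation gives $\mathbb E_\Gamma\varphi-\mathbb E_{\Gamma^0}\varphi\prec\delta^2$.

For $S\ne S'$, pick an element that lies in exactly one of the two sets. Negate all the variables whose index set contains it. This preserves the law under $\Gamma^0$ and negates $\varphi$. So $\mathbb E_{\Gamma^0}\varphi=0$. ∎

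We apply the lemma to the jets of $t\mapsto x+\sum_et_eg_e$, where the $g_e$ are independent standard Gaussian vectors. The two jets use two independent inputs $x$ and the same $g_e$. The hypotheses of (b) hold at the input layer. Write $\partial_S=\prod_{e\in S}\partial_{g_e}$, so that $\mathbb E_g(\partial_SF)^2=\|\nabla^{|S|}F\|^2$.

For a neuron $\nu$ in layer $\ell$, we also use an extra direction $*$, obtained by adding $t_*\sqrt{k_\ell}\,e_\nu$ to $h_\ell$. The hypotheses still hold at layer $\ell$, because $(\sqrt{k_\ell}\,e_\nu,y_S)\prec k_\ell^{-1/2}$ by (a). For a higher unit $i$, this direction computes
$$G_i^\nu=\sqrt{k_\ell}\,\frac{\partial z_i}{\partial h_\nu},\qquad H_i^\nu=\sqrt{k_\ell}\,\frac{\partial h_i}{\partial h_\nu}=\sigma'(z_i)G_i^\nu.$$
If $\ell<L$, we set $s_\nu=k_\ell^{-1/2}$ and $G_\nu=G^\nu_{\rm output}$.

### C.2 Flatness

Let $\zeta$ be $z_i$ or $G_i^\nu$, and let $w$ be the incoming weights of unit $i$. Lemma 17(a) gives $\|\nabla^j\zeta\|\prec1$.

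Let $M$ be a matricization of $\nabla^j\zeta$ with at least one mode on each side. Take disjoint sets $S,S'$ of the size of the row group, and $U,U'$ of the size of the column group. Then
$$\operatorname{tr}[(MM^\top)^2]=\mathbb E_g\big[\partial_{S\cup U}\zeta\;\partial_{S'\cup U}\zeta\;\partial_{S'\cup U'}\zeta\;\partial_{S\cup U'}\zeta\big].$$
The four index sets are distinct. By Wick's formula and Lemma 17(b), the expectation over $w$ is $\prec\delta^4$.

The trace is a nonnegative quartic polynomial in the Gaussian vector $w$. By hypercontractivity, each of its $L^q(w)$ norms is at most a constant times its mean. Thus $\|M\|_{\rm op}\prec\delta$, which proves (C1).

We record two further facts. For $j\ge1$, given everything except $w$, the tensor $\nabla^j\zeta(x)$ is a centered Gaussian with some covariance $\Sigma(x)$. Let $S,S'$ be disjoint sets of size $j$, with $*$ added to both when $\zeta=G_i^\nu$. Then
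$$\|\Sigma(x)\|^2=\beta_w^2\,\mathbb E_g(y_S,y_{S'})^2\prec\delta^4.$$

The mean tensor is $X=\mathbb E_x\nabla^j\zeta=\sum_\mu w_\mu Y_\mu$, where $Y_\mu$ is the corresponding mean derivative of $h_\mu$ or $H_\mu^\nu$. Its covariance satisfies $\bar\Sigma\preceq\mathbb E_x\Sigma(x)$, so $\|\bar\Sigma\|\prec\delta^2$.

Let $M\prec1$ be independent of $w$, and let $X'=\sum_\mu w_\mu Y'_\mu$ be another such tensor for the same unit. The moment bounds for Gaussian linear and quadratic forms give
$$\langle M,X\rangle\prec\delta,\qquad\langle X,X'\rangle-\beta_w\operatorname{avg}_\mu\langle Y_\mu,Y'_\mu\rangle\prec\delta^2.\tag{14}$$

The first bound gives $\langle\mathbb E\nabla z_\mu,\mathbb E\nabla z_\nu\rangle\prec\delta$ for $\mu\ne\nu$. It also gives $\langle\Lambda_\nu,Z_\nu\rangle\prec\delta$. The second bound gives
$$\langle\mathbb E\nabla^2z_i,\mathbb E\nabla^2G_i^\nu\rangle\prec\delta^2,\tag{15}$$
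because the average in (14) is then an expectation of $(y^1_S,y^2_{S\cup\{*\}})$, to which Lemma 17(b) applies.

### C.3 Nonlinearity

Let $\mathcal M$ be the weakly compact family of mixtures of laws $\mathcal N(0,v)$ with $0\le v\le v_0$, where $v_0$ is a large constant.

We first approximate the law of $z_\nu$ by the classical argument for random projections (Diaconis and Freedman, 1984). Write
$$z_\nu=m_\nu+\langle w,h-\mathbb Eh\rangle,$$
where $h\in\mathbb R^k$ is the previous layer. Given the lower layers, the means $m_\nu$ are i.i.d. centered Gaussians of bounded variance. So $\max_\nu|m_\nu|=O(\sqrt{\log d})$ almost surely.

By (1) and the bound on $\Sigma(x)$ for $j=1$, we have $\|\operatorname{Cov}h\|_{\rm op}/k\prec\delta^2$. For fixed $m$, the map
$$w\mapsto\mathbb E_x\sigma^{(a)}(m+\langle w,h-\mathbb Eh\rangle)$$
has Lipschitz constant $O(\|\operatorname{Cov}h\|_{\rm op}^{1/2})$. By Gaussian concentration, it deviates from its mean by $\prec\delta$.

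That mean is an average over centered Gaussians of variance $\beta_w\|h-\mathbb Eh\|^2/k$. This variance is at most $v_0$ except with probability $d^{-\omega(1)}$. A union bound over a grid of values of $m$ gives
$$\mathbb E\sigma^{(a)}(z_\nu)=\mathbb E\sigma^{(a)}(m_\nu+\Xi)+\tilde O(\delta),\tag{16}$$
where the law of $\Xi$ lies in $\mathcal M$ and does not depend on $a$. Condition (C4) now follows from the next lemma.

**Lemma 18.** *For $r,j\ge1$ there are $I,c,C>0$ such that, for all $m\in\mathbb R$ and all laws in $\mathcal M$, the matrix $\big(\mathbb E\sigma^{(r+i+l)}(m+\Xi)\big)_{0\le i\le I,\,1\le l\le j}$ has $j$-th singular value at least $ce^{-C|m|}$.*

*Proof.* By rescaling and symmetry, let $\sigma$ be logistic and $m\ge0$. We have
$$\sigma(t)=\sum_{b=0}^j(-e^{-t})^b+(-e^{-t})^{j+1}\sigma(t).$$
The entries in the first $j$ rows are therefore
$$\sum_{b=1}^j(-b)^{r+i}\cdot(-1)^be^{-bm}\,\mathbb Ee^{-b\Xi}\cdot(-b)^l+O(e^{-(j+1)m}).$$
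The main term is a diagonal matrix between two invertible Vandermonde matrices. Its diagonal entries have size at least $e^{-jm}$. This proves the bound for $m\ge m_0$, where $m_0$ is a constant.

Suppose that no $I$ and $c$ work on $[0,m_0]$. By compactness, there are $m$, $\Xi$ and a nonzero polynomial $Q$ such that all derivatives of
$$t\mapsto\mathbb E\big[Q(\partial)\sigma^{(r+1)}(t+\Xi)\big]$$
vanish at $m$. This function is real analytic, so it is zero.

Its Fourier transform is the product of a nonzero polynomial, the Fourier transform of $\sigma'$, and the characteristic function of $\Xi$. None of these vanishes in a small punctured neighborhood of zero. This is a contradiction. ∎

We need two more consequences of (16). First, $\mathbb E\sigma'(z_\nu)\gtrsim1$ for every neuron. Second, there is a constant $c>0$ such that
$$|m_\nu|\le c\quad\Longrightarrow\quad\mathbb E\sigma'''(z_\nu)\le-c.\tag{17}$$
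Indeed, $\sigma'''(0)<0$, and $\mathbb E\sigma'''(\sqrt v\,g)=v^{-1/2}\mathbb E[g\,\sigma''(\sqrt v\,g)]<0$ for $v>0$ and a standard Gaussian $g$. Continuity and compactness then give (17).

### C.4 Isolation

Fix $\nu$ in layer $\ell$, and put $v=\mathbb E\nabla z_\nu$. Given everything except the incoming weights of $\nu$, we have $v\sim\mathcal N(0,\bar\Sigma)$. For a fixed tensor $T$ of order $a$, Wick's formula gives
$$\mathbb E_v\langle T,v^a\rangle^2\le C_a\|T\|^2\|\bar\Sigma\|^a.$$
The other neurons $\mu$ of layer $\ell$ do not depend on those weights. By hypercontractivity,
$$\partial_v^a\partial_Sh_\mu\prec\delta^a\qquad(\mu\ne\nu).\tag{18}$$

Write $f=F(h_\ell)$. Let $y_1,\dots,y_m$ be vectors independent of the higher parameters, with normalized norms $\prec\epsilon_i$. Lemma 17(a) gives
$$\nabla^mF(h_\ell)[y_1,\dots,y_m]\prec\prod_i\epsilon_i.$$

Expand $\partial_v^a\partial_Sf$ by the chain rule. Split each argument that contains $b\ge1$ copies of $\partial_v$ into its coordinate $\nu$ and the remainder. The first part has normalized norm $\prec k_\ell^{-1/2}$. By (18), the second has normalized norm $\prec\delta^b$. There are three kinds of terms.

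- Terms in which all the copies of $\partial_v$ fall on one argument, and coordinate $\nu$ is taken. They sum to $\partial_S[(\partial F/\partial h_\nu)\,\partial_v^ah_\nu]$.
- Terms in which only remainders are taken. They are $\prec\delta^a$.
- Terms with a coordinate-$\nu$ argument and a second argument containing $\partial_v$. They are $\prec k_\ell^{-1/2}\delta$. If $\ell=L$ they vanish, because $F$ is affine.

Choose an even $r_0$ with $\delta^{r_0-1}\le d^{-3B-2}$. Since $\partial F/\partial h_\nu=s_\nu G_\nu$, almost surely
$$\partial_v^af/s_\nu\equiv_\delta G_\nu\,\partial_v^ah_\nu\equiv_\delta\kappa_\nu^{2a}G_\nu\,\sigma^{(a)}(z_\nu)\qquad(a\ge r_0).$$
The last step is (7). Dividing by $\kappa_\nu^a$ gives the relation in (C3), once we know that $\kappa_\nu\gtrsim1$.

### C.5 Lower bounds

In the first layer, $\kappa_\nu^2=\beta_w+o(1)$. In higher layers, (14) and Lemma 5 give
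$$\kappa_\nu^2=\beta_w\operatorname{avg}_\mu\big(\mathbb E\sigma'(z_\mu)\big)^2\kappa_\mu^2+\tilde O(\delta).$$
By induction $\kappa_\nu\gtrsim1$, which completes (C2).

It remains to prove $\|\Lambda_\nu\|\gtrsim1$ for $\nu$ in a layer $\ell<L$. Write $\Lambda_i^\nu=\mathbb E\nabla^2G_i^\nu$. For a unit $i$ in layer $m+1$ with $m>\ell$, (14) gives
$$\|\Lambda_i^\nu\|^2=\beta_w\operatorname{avg}_{\mu\in\text{layer }m}\|\mathbb E\nabla^2H_\mu^\nu\|^2+\tilde O(\delta^2).\tag{19}$$
We show by induction on $m$ that the average is $\gtrsim1$.

For $m=\ell+1$, the function $G_\mu^\nu$ is a constant with law $\mathcal N(0,\beta_w)$. Taking $M=u_\mu u_\mu^\top$ in (8) gives
$$\langle u_\mu u_\mu^\top,\mathbb E\nabla^2H_\mu^\nu\rangle=\kappa_\mu^2\,G_\mu^\nu\,\mathbb E\sigma'''(z_\mu)+\tilde O(\delta).$$
Given the lower layers, the pairs $(m_\mu,G_\mu^\nu)$ are i.i.d. The event $|m_\mu|\le c$ has probability at least some constant $c_1>0$. For small $c_2$, the event $|G_\mu^\nu|<c_2$ has probability at most $c_1/2$. By the Chernoff bound and (17), a constant fraction of the units $\mu$ have $\|\mathbb E\nabla^2H_\mu^\nu\|\gtrsim1$.

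For $m>\ell+1$, the induction hypothesis and (19) give $\|\Lambda_\mu^\nu\|\gtrsim1$ for every $\mu$ in layer $m$. Taking $M=\Lambda_\mu^\nu$ in (8) and using (15),
$$\langle\Lambda_\mu^\nu,\mathbb E\nabla^2H_\mu^\nu\rangle=\|\Lambda_\mu^\nu\|^2\,\mathbb E\sigma'(z_\mu)+\tilde O(\delta)\gtrsim1.$$
Since $\|\Lambda_\mu^\nu\|\lesssim1$, this completes the induction. Applying (19) to the output unit gives $\|\Lambda_\nu\|\gtrsim1$, and Theorem 3 is proved. ∎
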